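# Lower Bounds on Empirical Guarantees for Kernel PCA: Eigenvalues Are Not Enough and Leave-One-Out Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical guarantees for kernel PCA (KPCA) are usually computed from the eigenvalues of the Gram matrix. We determine how far such guarantees can be improved, and what information is needed to go further. We first construct pairs of problems, with translation-invariant kernels, whose Gram matrices have exactly the same eigenvalues but whose reconstruction errors differ. In one pair these errors are $0$ and $e^{-2}+o(1)$. The construction shows that every spectral bound must pay the remainder of Haddouche, Guedj and Shawe-Taylor, up to a logarithmic factor, on problems whose true generalisation gap is arbitrarily smaller. We then prove a dichotomy for all statistics of the Gram matrix that are compatible with direct sums. A statistic that determines the leave-one-out error curve yields bounds that are tight at a polynomial rate in the sample size $m$. No other statistic does better than a power of $1/\log m$.

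## 1. Introduction

Principal component analysis (PCA) replaces a dataset by its projection onto a few leading eigenvectors of the sample covariance. Kernel PCA (Schölkopf et al., 1998) does the same in the feature space of a kernel, using only the Gram matrix. The resulting subspace is judged by its reconstruction error, the expected squared distance from a new point to the subspace. On the training sample this error is a tail sum of Gram eigenvalues, so it is natural to express guarantees through these eigenvalues.

Shawe-Taylor et al. (2005) gave the first guarantees of this kind. Blanchard et al. (2007) obtained faster rates by also using the eigenvalues of the entrywise square of the Gram matrix. Reiß and Wahl (2020) bounded the excess risk in terms of population eigenvalues. Haddouche, Guedj and Shawe-Taylor (2020) used PAC-Bayes theory to derive a computable bound, for finite data spaces, in which the projection dimension enters only through the empirical tail sum.

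One might hope for much more. For linear images of vectors with independent coordinates, the sample spectrum asymptotically determines the variance of new data along the sample eigenvectors (Ledoit and Péché, 2011). Such formulas are sensitive to the geometry of the data (El Karoui and Kösters, 2011), and cross-validation has been proposed as an alternative (Bartz, 2016). In related simulations with elliptical data, Lu et al. (2026) find that exact leave-one-out converges while its averaged approximation does not. These works concern particular formulas. They leave open whether a better function of the spectrum, or of some richer statistic, could be tight for every distribution.

**Our contributions.** We first show that no function of the spectrum can be tight, and we identify the order of the unavoidable loss. The example exchanges the data points and the frequencies of a random Fourier kernel, which transposes the feature matrix. We then characterise the statistics that do allow tight bounds. Among those compatible with direct sums, a polynomial rate is possible if and only if the statistic determines the leave-one-out error curve. To our knowledge, neither the lower bound nor the characterisation was known.

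**Outline.** Section 2 fixes notation and recalls the bound we compare with. Section 3 presents the results, and Section 4 proves them.

## 2. Notation and background

A *problem* is a triple $(\mathcal Z,\kappa,\mu)$, where $\mathcal Z$ is a finite set, $\kappa$ is a positive semidefinite kernel with $\kappa(z,z)=1$, and $\mu$ is a distribution on $\mathcal Z$. We write $\kappa(z,z')=\langle\psi(z),\psi(z')\rangle$, where $\psi$ takes values in a Euclidean space, enlarged if necessary to have dimension at least $m$. The sample is $S=(z_1,\dots,z_m)\sim\mu^m$. Its Gram matrix $K$ has eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_m$.

For a nonnegative vector $a$, we let $a^{\le k}$ be the sum of its $k$ largest entries and $a^{>k}$ the sum of the others. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$.

**On kernel PCA.** Put $\psi_i=\psi(z_i)$ and

$$\mathcal C=\mathbb E_\mu[\psi(z)\psi(z)^\top],\qquad A=\sum_{i=1}^m\psi_i\psi_i^\top .$$

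The matrices $A$ and $K$ have the same nonzero eigenvalues. KPCA returns the span $\hat V_k$ of $k$ leading eigenvectors of $A$. Its reconstruction error and training error are

$$L_k=\mathbb E_\mu\|P^\perp_{\hat V_k}\psi(z)\|^2,\qquad \hat L_k=\frac1m\hat\lambda^{>k}.$$

When eigenvalues are tied, every event about $L_k$ that we establish holds for all choices of $\hat V_k$ at once. The expected squared projection is $1-L_k$, so our results apply to it as well.

One can also keep the components whose Gram eigenvalue exceeds a threshold $\tau\ge0$.

**Definition 2.1.** With $A_{-i}=A-\psi_i\psi_i^\top$, the *error curve* and the *leave-one-out curve* are

$$F_S(\tau)=\mathbb E_\mu\big[\psi(z)^\top\mathbf 1_{[0,\tau]}(A)\,\psi(z)\big],\qquad \hat F_K(\tau)=\frac1m\sum_{i=1}^m\psi_i^\top\mathbf 1_{[0,\tau]}(A_{-i})\,\psi_i .$$

Thus $F_S(\tau)=L_k$ when $k$ is the number of Gram eigenvalues above $\tau$. Both curves are distribution functions on $[0,\infty)$.

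For $\rho>0$ we have $\psi_i^\top(A+\rho I)^{-1}\psi_i=1-\rho[(K+\rho I)^{-1}]_{ii}$. The Sherman–Morrison formula then gives

$$1+\int\frac{d\hat F_K(x)}{x+\rho}=\frac1{m\rho}\sum_{i=1}^m\frac1{[(K+\rho I)^{-1}]_{ii}}.\tag{2.1}$$

So knowing $\hat F_K$ amounts to knowing the *harmonic* mean of the diagonal of $(K+\rho I)^{-1}$ for all $\rho$. Knowing the spectrum amounts to knowing its *arithmetic* mean.

**Previous results.** In our normalisation, Shawe-Taylor et al. (2005) bound $L_k-\hat L_k$ by $O\big(\sqrt{(k+\log(m/\delta))/m}\big)$ with probability $1-\delta$. Our main point of comparison is the following.

**Theorem 2.1** (Haddouche et al., 2020, Theorem 3.1). *For fixed $k$, with probability at least $1-\delta$,*

$$L_k\le\hat L_k+\sqrt{\frac{2\hat L_k\,\varepsilon_{m,\delta}}m}+\frac{2\varepsilon_{m,\delta}}m,\qquad \varepsilon_{m,\delta}=\log\binom{|\mathcal Z|+m-1}{|\mathcal Z|-1}+\log\frac{4\sqrt m}\delta .$$

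**Definition 2.2.** Fix $m,k,\delta$ and a finite set $\mathcal Z\subset\mathbb R^r$. A *spectral bound* is a function $U$ of $(\hat\lambda_1,\dots,\hat\lambda_m)$ such that $\mathbb P(L_k\le U)\ge1-\delta$ for every problem on $\mathcal Z$ with a translation-invariant kernel.

The function $U$ may depend on $m,k,\delta$ and $\mathcal Z$. No regularity is required of it.

## 3. Main results

### 3.1. Identical spectra can hide different reconstruction errors

Let $\mathcal Z=\{0,1\}^r$, let $u$ be the uniform distribution on $\mathcal Z$, and let $p$ be another distribution on $\mathcal Z$. Draw $x_1,\dots,x_m\sim u$ and $y_1,\dots,y_m\sim p$, all independently. Define two random Fourier kernels (Rahimi and Recht, 2007):

$$\kappa_1(z,z')=\frac1m\sum_{l=1}^m\cos\big(\pi\langle y_l,z-z'\rangle\big),\qquad \kappa_2(z,z')=\frac1m\sum_{i=1}^m\cos\big(\pi\langle x_i,z-z'\rangle\big).$$

Both are translation invariant. Given the $y_l$, the $x_i$ are an iid sample for the problem $(\mathcal Z,\kappa_1,u)$. Given the $x_i$, the $y_l$ are an iid sample for the problem $(\mathcal Z,\kappa_2,p)$.

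Put $\chi(x,y)=(-1)^{\langle x,y\rangle}$ and $H=m^{-1/2}(\chi(x_i,y_l))_{i,l}$. The two Gram matrices are

$$K_1=HH^\top,\qquad K_2=H^\top H.$$

They always have the same eigenvalues, hence the same $\hat L_k$. We write $L_k^{(1)}$ and $L_k^{(2)}$ for the two reconstruction errors.

**Theorem 3.1.**

*(a) Let $r=m$, let $p$ be uniform on the $m$ standard basis vectors, and let $k=\lceil(1-e^{-1})m+m^{2/3}\rceil$. As $m\to\infty$,*

$$\mathbb P\big(\hat L_k=L_k^{(1)}=0\big)\to1,\qquad L_k^{(2)}\to e^{-2}\ \text{ in probability}.$$

*(b) There are universal constants $k_0,\theta_0>0$ with the following property. Let $k\ge k_0$ and $k/(2m)\le\theta\le\theta_0$. There are $r$ and $p$, with $|\mathcal Z|<4k$, such that with probability at least $0.9$,*

$$\hat L_k\le2\theta,\qquad \big|L_k^{(1)}-\hat L_k\big|\le200\,\theta\sqrt{\frac km},\qquad L_k^{(2)}-\hat L_k\ge\frac1{20}\sqrt{\frac{\theta k}m}.$$

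*If $\theta=k/(2m)$, then $\hat L_k=0$ on the same event.*

In the second problem, the uneven frequencies of the $y_l$ are sampling noise, and KPCA overfits them. In the first problem, the same frequencies are the true population eigenvalues. A spectral bound cannot tell which is the case.

**Corollary 3.1.** *Let $U$ be a spectral bound. In the setting of (b), there is a problem with a translation-invariant kernel on which, with probability at least $0.9-\delta$,*

$$L_k-\hat L_k\le200\,\theta\sqrt{\frac km}\qquad\text{but}\qquad U-\hat L_k\ge\frac1{20}\sqrt{\frac{\theta k}m}\ge\frac1{60}\left(\sqrt{\frac{\hat L_kk}m}+\frac km\right).$$

*In the setting of (a), there is such a problem on which $L_k=0$ and $U\ge e^{-2}-o(1)$ with probability at least $1-\delta-o(1)$.*

**Comparison with Haddouche et al. (2020).** For $|\mathcal Z|<4k$ and fixed $\delta$, we have $\varepsilon_{m,\delta}=O(k\log m)$. Corollary 3.1 therefore matches both terms of Theorem 2.1 up to the logarithm.

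At fixed confidence the logarithm can be removed. Let $\hat\mu$ be the empirical distribution and $\zeta=\sum_{z:\mu(z)>0}(\hat\mu(z)-\mu(z))^2/\mu(z)$. Cauchy–Schwarz gives $L_k-\hat L_k\le\sqrt{L_k\zeta}$, and hence

$$L_k\le\hat L_k+\sqrt{\hat L_k\zeta}+\zeta.$$

Since $\mathbb E\zeta\le|\mathcal Z|/m$, we have $\zeta\le|\mathcal Z|/(m\delta)$ with probability at least $1-\delta$. So Corollary 3.1 is sharp up to constants.

The corollary says more than that the remainder is attained in the worst case. Every spectral bound must pay it on problems where the true gap is smaller by a factor of order at least $\theta^{-1/2}$, which can be as large as $\sqrt{m/k}$.

**Comparison with Bartlett and Long (2021).** The closest result we know concerns least-norm regression. These authors show that bounds depending only on the learned predictor must sometimes be loose, by comparing a diffuse distribution with one that produces repeated points. Our example shares that idea. Their two samples have different sizes, so they assume that the bound is nearly monotone in the sample size. Transposition gives exact equality at the same $m$ and needs no such assumption. The confounding of row and column structure in a data matrix also appears in Efron (2009).

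### 3.2. Tight bounds must know the leave-one-out curve

We now ask what has to be added to the spectrum. By a Gram matrix we mean a positive semidefinite matrix, of any size, with unit diagonal.

**Definition 3.1.** A *summary* is a map $T$ from Gram matrices to an arbitrary set that is invariant under reordering of the sample and satisfies

$$T(K)=T(K')\ \Longrightarrow\ T(K\oplus M)=T(K'\oplus M)$$

for all Gram matrices $M$ and all $K,K'$ of equal size.

The spectrum is a summary. So are the spectra of entrywise powers, the unordered lists of entries, row sums or ridge leverage scores, and the curve $\hat F_K$. Any collection of summaries is again a summary.

**Definition 3.2.** The *accuracy* $\epsilon_m(T)$ is the infimum of those $\epsilon\in(0,1]$ with the following property. For each $\tau\ge\epsilon$ there is a function $U$ such that, for every problem,

$$\mathbb P\Big(F_S(\tau)\le U(T(K))\le F_S\big((1+\epsilon)\tau\big)+\epsilon\Big)\ge\frac23 .$$

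The first inequality says that $U$ is a valid bound. The second says that it is tight, up to a small change of threshold.

**Theorem 3.2.** *Let $T$ be a summary. Exactly one of the following holds.*

*(i) For matrices of equal size, $T(K)=T(K')$ implies $\hat F_K=\hat F_{K'}$. In this case, for all large $m$,*

$$\epsilon_m(T)\le m^{-1/8}.$$

*(ii) There are $s\times s$ Gram matrices $K_+,K_-$ with $T(K_+)=T(K_-)$ and $\hat F_{K_+}\ne\hat F_{K_-}$. In this case there is $c>0$, depending only on this pair, such that for all large $m$,*

$$\epsilon_m(T)\ge c\,(\log m)^{-2s}.$$

*If the pair in (ii) is cospectral, the lower bound also holds at a fixed dimension. Namely, for all large $m$ there is $k\le m$ such that every function $U$ satisfies, on some problem,*

$$\mathbb P\Big(|U(T(K))-L_k|\ge c\,(\log m)^{-2s}\Big)\ge\frac13.\tag{3.1}$$

The leave-one-out curve is thus the coarsest summary that allows a polynomial rate. If a summary confuses even one pair of small datasets with different leave-one-out curves, then accuracy $\epsilon$ requires a sample size exponential in a power of $1/\epsilon$.

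**Remark 3.1.** We do not claim that the exponents $1/8$ and $2s$ are optimal. For the spectrum alone, Theorem 3.1(a) improves the error in (3.1) to a constant.

**Comparison with earlier work.** Gastpar et al. (2024) ask which algorithms have tight bounds when the whole sample is available. We fix the algorithm and ask what must be retained from the sample. Part (i) follows the stability analysis of cross-validation (Rogers and Wagner, 1978; Bayle et al., 2020), and the main content of the theorem is the converse (ii).

The second bound of Haddouche et al. (2020, Theorem 3.2) contains "quality" and "coherence" terms computed from half-samples. These depend on the order of the sample, so our lower bounds do not cover them. Theorem 3.2 does give a reason to seek terms of this cross-validatory kind.

To apply (ii), it is enough to exhibit two small matrices. The first example below covers the statistics used by Blanchard et al. (2007). The second shows that knowing the kernel does not remove the difficulty.

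**Corollary 3.2.**

*(a) Let $T(K)$ consist of the spectra of all positive integer entrywise powers of $K$, together with the unordered list of its entries. Then (ii) and (3.1) hold with $s=5$.*

*(b) Let $\kappa(z,z')=\exp(-\|z-z'\|^2/2)$ on $\mathbb R^2$. There is $c>0$ such that, for all large $m$, some $k\le m$ has the following property. For every continuous function $U$ of the Gram eigenvalues, there is a finitely supported $\mu$ with $\mathbb P\big(|U-L_k|\ge c(\log m)^{-6}\big)\ge1/3$.*

## 4. Proofs

### 4.1. Elements from matrix analysis and probability

We use three classical results.

- **Fan (1949).** If $M$ is positive semidefinite, the minimum of $\operatorname{tr}(P^\perp M)$ over orthogonal projections $P$ of rank $k$ is $\lambda^{>k}(M)$, the sum of all but its $k$ largest eigenvalues. The minimisers are the projections onto $k$ leading eigenvectors.
- **The Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). Let $f$ be a function of independent variables, and let $f^{(i)}$ be its value after the $i$th variable is resampled. Then $\operatorname{Var}f\le\frac12\sum_i\mathbb E(f-f^{(i)})^2$.
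- **Barbour and Hall (1984).** The total variation distance between $\mathrm{Bin}(m,t)$ and $\mathrm{Poi}(mt)$ is at most $t$.

### 4.2. Preliminaries on random characters

In the setting of Section 3.1, let $X$ be the matrix indexed by $\mathcal Z$ with entries

$$X_{yy'}=\frac1m\sum_i\chi(x_i,y)\chi(x_i,y').$$

Its diagonal entries equal $1$. For $y\ne y'$ the summands are independent uniform signs, so $\mathbb EX_{yy'}^2=1/m$. For a distribution $q$ on $\mathcal Z$, put

$$D_q=\operatorname{diag}(q),\qquad M_q=D_q^{1/2}XD_q^{1/2},\qquad \Gamma_q=\sup_P\big|\operatorname{tr}P^\perp(M_q-D_q)\big|,$$

where $P$ ranges over the projections onto $k\ge1$ leading eigenvectors of $M_q$. If the ambient space has been enlarged, the matrices are extended by zero.

**Lemma 4.1.** *For fixed $q$, we have $\mathbb E\,\Gamma_q\le5(1-q(0))\sqrt{k/m}$.*

*Proof.* Put $t=1-q(0)$. The matrix $M_q-D_q$ has zero diagonal, hence zero trace, so $\Gamma_q\le\sqrt k\,\|M_q-D_q\|_{\rm HS}$. Since $\mathbb E\|M_q-D_q\|_{\rm HS}^2\le1/m$, this settles the case $t>1/4$.

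Suppose $t\le1/4$. Let $e_0$ be the coordinate vector of $0\in\mathcal Z$, and write

$$M_q-D_q=e_0v^\top+ve_0^\top+E,\qquad v\perp e_0,\quad Ee_0=0.$$

Then $\operatorname{tr}E=0$, $\mathbb E\|v\|^2\le t/m$ and $\mathbb E\|E\|_{\rm HS}^2\le t^2/m$.

The matrix $M_q$ has trace $1$ and largest eigenvalue at least $1-t$, so $\|M_qP^\perp\|\le t$. Apply $P^\perp$, which commutes with $M_q$, to the identity $M_qe_0=(1-t)e_0+v$. This gives $(1-2t)\|P^\perp e_0\|\le\|v\|$, so $\|P^\perp e_0\|\le2\|v\|$. Hence

$$\big|\operatorname{tr}P^\perp(M_q-D_q)\big|=\big|2\langle P^\perp e_0,v\rangle-\operatorname{tr}PE\big|\le4\|v\|^2+\sqrt k\,\|E\|_{\rm HS}.$$

The right side has expectation at most $4t/m+t\sqrt{k/m}\le5t\sqrt{k/m}$. ∎

### 4.3. Preliminaries on Poisson mixtures

The next lemma builds two Poisson mixtures that differ, up to a negligible error, on just two histograms. Using Chebyshev polynomials to match Poisson mixtures is an idea from functional estimation (see Wu and Yang, 2019).

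Fix $s$. For $\mathbf n\in\mathbb N^{2s}$, write $|\mathbf n|=\sum_yn_y$. Let $\mathbf n^+$ and $\mathbf n^-$ be the indicator vectors of the first and last $s$ coordinates. Put $J=\lceil\log m\rceil$ and $\gamma=(6J^2)^{-s}$.

**Lemma 4.2.** *For all large $m$ there are finitely supported distributions $\pi_\pm$ on $\{\Lambda\in[0,1]^{2s}:\sum_y\Lambda_y\le s\}$ with the following property. Let $Q_\pm$ be the law of a vector of conditionally independent $\mathrm{Poi}(\Lambda_y)$ counts, where $\Lambda\sim\pi_\pm$. Then*

$$Q_+-Q_-=\gamma\big(\delta_{\mathbf n^+}-\delta_{\mathbf n^-}+\xi\big),\qquad \|\xi\|_*:=\sum_{\mathbf n}2^{|\mathbf n|}|\xi(\mathbf n)|\le m^{-2}.$$

*Proof.* Let $t_j=(1-\cos(\pi j/J))/2$ for $0\le j\le J$. Lagrange interpolation gives numbers $a_j$ such that $f'(0)=\sum_ja_jf(t_j)$ for all polynomials $f$ of degree at most $J$. Explicitly,

$$a_0=-\sum_{i\ge1}\frac1{t_i},\qquad a_j=\frac1{t_j}\prod_{i\ne0,j}\frac{t_i}{t_i-t_j}\quad(j\ge1),$$

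so $a_j$ has sign $(-1)^{j-1}$. The Chebyshev polynomial $f(t)=\cos(J\arccos(1-2t))$ satisfies $f(t_j)=(-1)^j$ and $f'(0)=-2J^2$. Therefore $\sum_j|a_j|=2J^2$.

The signed measure $\sigma_1=\sum_ja_je^{t_j}\delta_{t_j}$ has total variation at most $6J^2$. Its Poisson mixture is $g(n)=\sum_ja_jt_j^n/n!$. This equals $\mathbf 1\{n=1\}$ for $n\le J$, and is at most $2J^2/n!$ in absolute value for $n>J$. Thus

$$\eta:=\|g-\delta_1\|_*\le2J^2\sum_{n>J}\frac{2^n}{n!},$$

which tends to zero faster than every power of $1/m$. Now put

$$\sigma=\sigma_1^{\otimes s}\otimes\delta_0^{\otimes s}-\delta_0^{\otimes s}\otimes\sigma_1^{\otimes s}.$$

The norm $\|\cdot\|_*$ is multiplicative under tensor products. The Poisson mixture of $\sigma$ is therefore $\delta_{\mathbf n^+}-\delta_{\mathbf n^-}+\xi$, with $\|\xi\|_*\le2((2+\eta)^s-2^s)\le m^{-2}$ for large $m$.

The measure $\sigma$ has total mass zero and total variation at most $2/\gamma$. Its positive and negative parts $\sigma^\pm$ thus have equal mass, at most $1/\gamma$. Define $\pi_\pm$ as $\gamma\sigma^\pm$ plus the missing mass placed at the origin. Then $\pi_+-\pi_-=\gamma\sigma$, and every point in the supports has at most $s$ nonzero coordinates. ∎

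### 4.4. Proof of Theorem 3.1

Let $\hat p$ be the empirical distribution of the $y_l$. A feature map for the first problem is $\psi^{(1)}(x)=(\hat p(y)^{1/2}\chi(x,y))_{y\in\mathcal Z}$. By orthogonality of the characters,

$$\mathcal C_1=D_{\hat p},\qquad A_1/m=M_{\hat p}.\tag{4.1}$$

A feature map for the second problem is $\psi^{(2)}(y)=m^{-1/2}(\chi(x_i,y))_{i\le m}$. These vectors have Gram matrix $X$, so $\mathcal C_2$ has the same nonzero eigenvalues as $M_p$.

*Proof of (a).* Let $I$ be the set of $j$ such that the $j$th basis vector occurs among the $y_l$. We have $\mathbb E|I|=(1-e^{-1})m+O(1)$, and Efron–Stein gives $\operatorname{Var}|I|\le m/2$. Hence $0\le k-|I|\le3m^{2/3}$ with probability tending to one.

The images $g_1,\dots,g_m$ of the basis vectors under $\psi^{(2)}$ are independent, uniform on $\{\pm m^{-1/2}\}^m$, and independent of $I$. A subspace of dimension $a$ contains at most $2^a$ points of this cube. So, given $I$, the vectors $(g_j)_{j\in I}$ are linearly independent except with probability at most $2^{|I|-m}$.

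On these events $K_2$, and hence $K_1$, has rank $|I|\le k$. By (4.1), $\mathcal C_1$ also has rank $|I|$. The first sample therefore spans the range of $\mathcal C_1$, and $\hat L_k=L_k^{(1)}=0$.

In the second problem, the span $V$ of the sample has reconstruction error

$$\frac1m\sum_{j\notin I}\|P_V^\perp g_j\|^2.$$

Given $I$ and $(g_j)_{j\in I}$, the $m-|I|$ summands are independent, lie in $[0,1]$, and have mean $1-\dim V/m$. This error thus tends to $e^{-2}$ in probability.

The space $\hat V_k$ contains $V$ and has at most $3m^{2/3}$ further dimensions. These lower the error by at most $\sqrt3\,m^{1/3}\|\mathcal C_2\|_{\rm HS}$. This tends to zero in probability, because

$$\mathbb E\|\mathcal C_2\|_{\rm HS}^2=\frac1{m^2}\sum_{j,j'}\mathbb E\langle g_j,g_{j'}\rangle^2\le\frac2m.\qquad∎$$

*Proof of (b).* Choose $d=2^r$ with $2k\le d<4k$. Let $p(0)=1-\theta$, and let $p(y)=\theta/(d-1)$ for $y\ne0$.

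Apply Lemma 4.1 to $p$ and, conditionally on the $y_l$, to $\hat p$. Both $\Gamma_p$ and $\Gamma_{\hat p}$ have expectation at most $5\theta\sqrt{k/m}$. By Markov's inequality, with probability at least $0.95$,

$$\max(\Gamma_p,\Gamma_{\hat p})\le200\,\theta\sqrt{k/m}.\tag{4.2}$$

By (4.1), $|L_k^{(1)}-\hat L_k|\le\Gamma_{\hat p}$. This gives the claim about the first problem.

For the second problem, let $P$ project onto $k$ leading eigenvectors of $M_p$. Fan's principle gives

$$L_k^{(2)}\ge\lambda^{>k}(M_p)=\operatorname{tr}(P^\perp M_p)\ge\operatorname{tr}(P^\perp D_p)-\Gamma_p\ge p^{>k}-\Gamma_p.$$

Applied with a coordinate projection, it also gives $\hat L_k=\lambda^{>k}(M_{\hat p})\le\hat p^{>k}$. Consequently

$$L_k^{(2)}-\hat L_k\ge\hat p^{\le k}-p^{\le k}-\Gamma_p.\tag{4.3}$$

Fix $k-1$ disjoint pairs $\{y,y'\}$ of nonzero points. Then

$$\hat p^{\le k}-p^{\le k}\ge Y:=\hat p(0)-p(0)+\sum_{\{y,y'\}}\Big(\max\big(\hat p(y),\hat p(y')\big)-\frac\theta{d-1}\Big).$$

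For one pair, $W=m(\hat p(y)-\hat p(y'))$ is a sum of $m$ independent symmetric variables with values in $\{0,\pm1\}$. Its moments satisfy

$$w:=\mathbb EW^2=\frac{2m\theta}{d-1}\ge\frac{m\theta}{2k}\ge\frac14,\qquad \mathbb EW^4\le w+3w^2\le7w^2.$$

Hölder's inequality yields $\mathbb E|W|\ge w^{3/2}/(\mathbb EW^4)^{1/2}\ge\sqrt{w/7}$. For $k\ge16$ it follows that

$$\mathbb EY=\frac{k-1}{2m}\,\mathbb E|W|\ge\frac18\sqrt{\frac{\theta k}m}.$$

Resampling one $y_l$ changes $Y$ by at most $1/m$, and does not change it when the old and new values are both $0$. Efron–Stein gives $\operatorname{Var}Y\le\theta/m$. By Chebyshev's inequality, $Y\ge\frac1{10}\sqrt{\theta k/m}$ except with probability at most $1600/k$. Choose $\theta_0$ so that $200\sqrt{\theta_0}\le1/20$. Then (4.2) and (4.3) give the claim about the second problem.

Finally, fewer than $2m\theta$ of the $y_l$ are nonzero, except with probability at most $1/(m\theta)\le2/k$. On this event $\hat L_k\le\hat p^{>k}\le2\theta$. If $\theta=k/(2m)$, then $\hat p$ has at most $k$ atoms, so $\hat L_k=0$. The total failure probability is at most $0.05+1602/k$, which is at most $0.1$ for $k\ge k_0$. ∎

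*Proof of Corollary 3.1.* The bound $U$ takes the same value on both samples. Conditioning on the $x_i$ shows that $U\ge L_k^{(2)}$ with probability at least $1-\delta$. Intersect this event with the one in Theorem 3.1. The stated inequalities then hold for the first problem with the stated probability, on average over the $y_l$. They therefore hold with that probability for some fixed choice of the $y_l$. The last inequality in the display uses $\hat L_k\le2\theta$ and $k/m\le2\theta$. ∎

### 4.5. Proof of Theorem 3.2

The hypotheses of (i) and (ii) are negations of each other, so it suffices to prove the stated bounds.

*Proof of (ii).* Throughout, $m$ is large and constants depend only on $K_\pm$. Necessarily $s\ge2$. The curves $\hat F_{K_\pm}$ are distinct right-continuous step functions. After exchanging the two matrices if needed, there are $0<\tau_0<\tau_1$ and $\Delta>0$ with

$$\hat F_{K_+}-\hat F_{K_-}=\Delta\quad\text{on }[\tau_0,\tau_1].$$

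**Step 1: two random problems.** Let $v_1,\dots,v_{2s}$ be unit vectors with Gram matrix $K_+\oplus K_-$, and let $b=\lfloor m/(20s)\rfloor$. The data space consists of $b$ mutually orthogonal copies of this configuration, called blocks, and one point $\star$ orthogonal to all of them.

Draw $\Lambda_1,\dots,\Lambda_b$ independently from the distribution $\pi_\pm$ of Lemma 4.2. Give the $y$th point of block $j$ probability $\Lambda_{j,y}/m$. The blocks have total mass at most $1/20$, and $\star$ receives the rest. Let $N_j\in\mathbb N^{2s}$ be the sample counts in block $j$, and let $\mathbb P_\pm$ be the joint law of $(\Lambda_j,N_j)_{j\le b}$.

Let $\tilde{\mathbb P}_\pm$ be the law under which the counts are instead conditionally independent $\mathrm{Poi}(\Lambda_{j,y})$ variables. Given the $\Lambda_j$ and the total count in the blocks, both laws allocate that total in the same multinomial way. The Barbour–Hall bound therefore gives

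$$d_{\rm TV}(\mathbb P_\pm,\tilde{\mathbb P}_\pm)\le1/20.\tag{4.4}$$

Under $\tilde{\mathbb P}_\pm$, the pairs $(\Lambda_j,N_j)$ are iid and $N_j\sim Q_\pm$.

**Step 2: the summary cannot separate them.** Let $\bar N_j=\mathbf n^+$ if $N_j=\mathbf n^-$, and $\bar N_j=N_j$ otherwise. After reordering, $K$ is a direct sum over the blocks and $\star$. A block with counts $\mathbf n^\pm$ contributes the summand $K_\pm$.

By Definition 3.1, replacing the summands $K_-$ by $K_+$ one at a time does not change $T(K)$. The count of $\star$ is $m-\sum_j|\bar N_j|$. Hence $T(K)$ is a function of $(\bar N_j)_j$.

By Lemma 4.2, the laws of one $\bar N_j$ under $\tilde{\mathbb P}_+$ and $\tilde{\mathbb P}_-$ are within $m^{-2}$ in total variation. Together with (4.4), this shows that every event $\mathcal E$ determined by $T(K)$ satisfies

$$|\mathbb P_+(\mathcal E)-\mathbb P_-(\mathcal E)|\le\frac1{10}+\frac b{m^2}\le\frac19.\tag{4.5}$$

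**Step 3: their mean errors differ.** Write $A(\mathbf n)=\sum_yn_yv_yv_y^\top$ and

$$\phi_\tau(\Lambda,\mathbf n)=\sum_y\Lambda_y\,v_y^\top\mathbf 1_{[0,\tau]}(A(\mathbf n))\,v_y\in[0,s].$$

If $\star$ is drawn more than $m/2$ times, then for all $\tau\le\tau_1$,

$$F_S(\tau)=\frac1m\sum_{j=1}^b\phi_\tau(\Lambda_j,N_j).\tag{4.6}$$

Let $\Phi_\pm(\tau)$ be the mean of $\phi_\tau(\Lambda_1,N_1)$ under $\tilde{\mathbb P}_\pm$. For $N\sim\mathrm{Poi}(\lambda)$ we have $\mathbb E[\lambda f(N)]=\mathbb E[Nf(N-1)]$, the identity behind the estimators of Good (1953) and Robbins (1956). It gives

$$\Phi_\pm(\tau)=\sum_{\mathbf n}Q_\pm(\mathbf n)\sum_{y:\,n_y\ge1}n_y\,v_y^\top\mathbf 1_{[0,\tau]}\big(A(\mathbf n)-v_yv_y^\top\big)v_y.$$

The inner sum lies in $[0,|\mathbf n|]$, and it equals $s\hat F_{K_\pm}(\tau)$ at $\mathbf n=\mathbf n^\pm$. Lemma 4.2 now yields

$$\Phi_+(\tau)-\Phi_-(\tau)\ge\gamma(s\Delta-m^{-2})\ge\gamma\Delta\qquad(\tau_0\le\tau\le\tau_1).$$

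**Step 4: choosing the threshold.** Put $\beta=\log(\tau_1/\tau_0)$ and

$$\epsilon=\gamma\Delta\min\Big(\frac\beta{4s},\frac1{480s}\Big).$$

This is of order $(\log m)^{-2s}$. The interval $[\tau_0,\tau_1]$ contains at least $\beta/(2\epsilon)$ disjoint intervals of the form $(\tau,(1+\epsilon)\tau]$. Since $\Phi_-$ is nondecreasing with values in $[0,s]$, it increases by at most $2s\epsilon/\beta\le\gamma\Delta/2$ on one of them. Fix that $\tau$. As $b/m\ge1/(40s)$,

$$\frac bm\Phi_+(\tau)-\frac bm\Phi_-\big((1+\epsilon)\tau\big)\ge\frac{\gamma\Delta}{80s}\ge6\epsilon.$$

Let $a$ be the midpoint of the two terms on the left.

Under $\tilde{\mathbb P}_\pm$, the right side of (4.6) has variance $O(1/m)=o(\epsilon^2)$, and $\sum_j|N_j|<m/2$ with probability $1-o(1)$. By Chebyshev's inequality and (4.4), each of the following has probability at least $0.95-o(1)$:

$$F_S(\tau)\ge a+2\epsilon\ \text{ under }\mathbb P_+,\qquad F_S\big((1+\epsilon)\tau\big)\le a-2\epsilon\ \text{ under }\mathbb P_-.\tag{4.7}$$

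Suppose some $U$ satisfied Definition 3.2 for this $\epsilon$ and $\tau$. Then $\mathbb P_+(U\ge a)>0.6$ and $\mathbb P_-(U\ge a)<0.4$, contradicting (4.5). We have $\tau\ge\epsilon$, and the requirement in Definition 3.2 only strengthens as $\epsilon$ decreases. Hence $\epsilon_m(T)\ge\epsilon$.

**Step 5: a fixed dimension.** Assume that $K_\pm$ are cospectral. Let $\nu(\mathbf n)\le\min(|\mathbf n|,2s)$ be the number of eigenvalues of $A(\mathbf n)$ above $\tau$. Then $\nu(\mathbf n^+)=\nu(\mathbf n^-)$, so the means of $\nu$ under $Q_+$ and $Q_-$ differ by at most $m^{-2}$. Set

$$k=1+\big\lfloor b\,\mathbb E_{Q_+}\nu\big\rfloor\le m.$$

Under both $\tilde{\mathbb P}_\pm$, Chebyshev's inequality shows that $1+\sum_j\nu(N_j)$ is within $m^{2/3}$ of $k$ with probability $1-o(1)$. Add this event to those used for (4.7).

The space $\hat V_k$ and the space retained at threshold $\tau$ are nested, and their dimensions now differ by at most $m^{2/3}$. Both contain $\psi(\star)$, whose eigenvalue exceeds all others. On the orthogonal complement of $\psi(\star)$, the operator $\mathcal C$ has norm at most $s/m$. Hence

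$$|L_k-F_S(\tau)|\le sm^{-1/3}\le\epsilon.$$

So, with probability at least $0.94$, we have $L_k\ge a+\epsilon$ under $\mathbb P_+$ and $L_k\le a-\epsilon$ under $\mathbb P_-$.

By (4.5), one of $\mathbb P_+(U<a)$ and $\mathbb P_-(U\ge a)$ is at least $4/9$. Under the corresponding law, $|U-L_k|\ge\epsilon$ with probability at least $4/9-0.06>1/3$. Fixing a suitable value of $(\Lambda_j)_j$ proves (3.1). ∎

*Proof of (i).* We replace the sharp threshold by a smooth filter. For even $n\ge2$ and $t>0$, partial fractions give

$$f(x):=\frac1{1+(x/t)^n}=-\frac1n\sum_{w:\,w^n=-t^n}\frac w{x-w}.$$

Each root is $w=te^{\mathrm i\vartheta}$, with $\vartheta$ an odd multiple of $\pi/n$. For $x\ge0$ we therefore have

$$|x-w|\ge t|\sin\vartheta|\ge\frac{2t}n,\qquad |x-w|^2\ge4xt\sin^2\frac\vartheta2\ge\frac{4xt}{n^2}.\tag{4.8}$$

**Step 1: stability.** Put $\ell(S,z)=\psi(z)^\top f(A)\psi(z)\in[0,1]$. Let $G=(A-wI)^{-1}$ and $G_i=(A_{-i}-wI)^{-1}$, so that $G_i-G=G\psi_i\psi_i^\top G_i$. For a real unit vector $v$, (4.8) gives

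$$\sum_i\big|w\,v^\top(G_i-G)v\big|^2\le\frac{n^2}4\sum_i|v^\top G\psi_i|^2=\frac{n^2}4\,v^\top GAG^*v\le\frac{n^4}{16t}=:B.$$

Average over the roots $w$, and write $S^{-i}$ for the sample without $z_i$. For samples of every size we obtain

$$\sum_i\big(\ell(S,z)-\ell(S^{-i},z)\big)^2\le B.\tag{4.9}$$

**Step 2: accuracy of leave-one-out.** Let $R(S)=\mathbb E_z\ell(S,z)=\int f\,dF_S$ and $\hat R=\int f\,d\hat F_K$. With $W_i=\ell(S^{-i},z_i)-R(S^{-i})$,

$$\hat R-R(S)=\frac1m\sum_iW_i+\frac1m\sum_i\big(R(S^{-i})-R(S)\big).$$

By (4.9), the last average is at most $\sqrt{B/m}$ in absolute value.

For $j\ne i$, define $W_{ij}$ like $W_i$, but with $z_j$ also removed. The variables $W_i$ and $W_{ij}$ are centred in $z_i$, and $W_{ij}$ does not depend on $z_j$. Hence

$$\mathbb E[W_1W_2]=\mathbb E\big[(W_1-W_{12})(W_2-W_{21})\big]\le\mathbb E(W_1-W_{12})^2\le\frac B{m-1}.$$

The last step bounds a conditional variance by a second moment, then uses (4.9) for $S^{-1}$ and exchangeability. Since $\mathbb EW_i^2\le1/4$, we conclude that

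$$\mathbb E\big(\hat R-R(S)\big)^2\le\frac{1/2+4B}m\le\frac{1+n^4/t}m.\tag{4.10}$$

**Step 3: the bound.** Let $\epsilon=m^{-1/8}$, $\tau\ge\epsilon$ and $t=\tau\sqrt{1+\epsilon}$. Let $n$ be the smallest even integer with $(1+\epsilon)^{-n/2}\le\epsilon/4$, so that $n=O(\epsilon^{-1}\log m)$. Then $f\ge1-\epsilon/4$ on $[0,\tau]$, and $f\le\epsilon/4$ beyond $(1+\epsilon)\tau$. Thus

$$F_S(\tau)-\frac\epsilon4\le R(S)\le F_S\big((1+\epsilon)\tau\big)+\frac\epsilon4.$$

By (4.10), $|\hat R-R(S)|\le\epsilon/4$ except with probability $O(m^{-1/8}\log^4m)$, uniformly in the problem and in $\tau$. By hypothesis, $U=\hat R+\epsilon/2$ is a function of $T(K)$. It satisfies Definition 3.2 for all large $m$. ∎

*Proof of Corollary 3.2.* (a) We use a classical pair of cospectral graphs (see van Dam and Haemers, 2003). Let $B_+$ be the adjacency matrix of the star with four leaves. Let $B_-$ be that of a four-cycle together with an isolated vertex. Both graphs have four edges and spectrum $\{2,0,0,0,-2\}$.

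Put $K_\pm=I+B_\pm/3$. The $j$th entrywise power is $I+3^{-j}B_\pm$, so $T(K_+)=T(K_-)$. With $x=3(1+\rho)$, Cramer's rule shows that $3\sum_i1/[(K_\pm+\rho I)^{-1}]_{ii}$ equals, respectively,

$$5x-\frac4x-\frac{4x}{x^2-3}\qquad\text{and}\qquad5x-\frac{8x}{x^2-2}.$$

These rational functions have different poles. By (2.1), $\hat F_{K_+}\ne\hat F_{K_-}$.

(b) Let $K_\pm$ be the $3\times3$ matrices with unit diagonal and positive off-diagonal entries whose squares are $(1,6,6)/100$ and $(2,2,9)/100$. The two triples have the same sum and the same product, so the matrices are cospectral. Moreover,

$$\sum_i\frac1{[(K+\rho I)^{-1}]_{ii}}=\det(K+\rho I)\sum_{i<j}\frac1{(1+\rho)^2-K_{ij}^2}.$$

The determinants agree and the last sums have different poles, so the leave-one-out curves differ. Both matrices are Gaussian Gram matrices of planar triangles. Indeed, the required side lengths $(-\log K_{ij}^2)^{1/2}$ lie in $[1.5,2.2]$, so they satisfy the triangle inequality.

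Apply (3.1), with $T$ the spectrum, and write $\epsilon$ for its lower bound. We obtain a problem whose kernel matrix is $\mathbf K=(1)\oplus(K_+\oplus K_-)^{\oplus b}$. Place the corresponding $2b$ triangles and the point $\star$ in the plane, keep their probabilities, and let their mutual distances tend to infinity.

The Gaussian kernel matrices converge to $\mathbf K$, and so do the feature maps given by their square roots. For each of the finitely many possible samples, $U$ converges by continuity. By Fan's principle, every limit point of leading rank-$k$ projections is a leading projection for the limiting sample. Hence, on every sample where the limiting error is at least $\epsilon$ for all choices of $\hat V_k$, the error is eventually at least $\epsilon/2$. These samples have total probability at least $1/3$. ∎
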